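\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Learning Black-Scholes PDEs from one price path:\\ sharp thresholds and the curse of dimensionality}
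\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning high-dimensional Black-Scholes PDEs from noisy prices assume independent inputs. A market supplies quotes along a single path of the $d$ underlying assets. We determine what this costs when the payoff is unknown and the observation window is fixed. The Greeks of order $k$ can be learnt from $n$ noisy quotes if and only if $n\gg d^{k(k+3)/2}$, although they consist of only about $d^k$ numbers. We find their minimax rates and the exact limit of the minimax prediction error between consecutive thresholds. This limit is attained by a random feature neural network of polynomial size.

Accuracy $e^{-\ell}$ costs $\exp(\Theta(\ell^2\log(e+d/\ell)))$ quotes for $\ell=O(d)$. For integrable payoffs, which random neural networks learn from polynomially many independent observations, every method suffers from the curse of dimensionality on one path.
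\end{abstract}

\section{Introduction}

The idea of learning a pricing function from observed option prices goes back at least to \citet{HLP}. For an option on $d$ assets this function solves a PDE in $d$ space variables, and one would like the required amount of data to grow only polynomially in $d$ and in the reciprocal of the accuracy. \citet{BGJ} proved such a bound for empirical risk minimization over deep networks. \citet{Gonon} obtained a bound which also covers training, for random feature neural networks, integrable payoffs and sufficiently non-degenerate exponential L\'evy models. Further results on random networks for PDEs can be found in \citet{NS} and \citet{NSW}.

The first application in \citet{Gonon} is learning from noisy observations, such as market prices, and the inputs are taken to be i.i.d. But the points at which a market quotes an option are the successive positions of one price process. This suggests the following question: \textit{how many noisy quotes along a single path are needed to learn the solution of the PDE?}

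We answer this question for the Black-Scholes model with an unknown payoff, $n$ quotes in a fixed time window and noise variance $\sigma^2$. The answer is governed by the numbers
\begin{equation}\label{eq:nk}
n_k=d^k+\sigma^2d^{k(k+3)/2},\qquad k=0,1,2,\ldots
\end{equation}

Firstly, the current Greeks of order $k$ can be estimated consistently if and only if $n/n_k\to\infty$. With noise of fixed size, delta thus requires $d^2$ quotes, gamma $d^5$ and the third derivatives $d^9$. Theorem~\ref{thm:greeks} gives the minimax rate up to constants. Secondly, the minimax error for predicting a future price converges to an explicit staircase with steps at $n_0,n_1,\ldots$ (Theorem~\ref{thm:stairs}). Thirdly, the logarithm of the number of quotes needed for accuracy $\varepsilon$ exceeds the usual bound for independent data by a factor of order $\log(1/\varepsilon)$ (Theorem~\ref{thm:complexity}). Finally, for the integrable payoffs of \citet{Gonon} the number of quotes is $\varepsilon^{-\Theta(d)}$ at suitable exponentially small accuracies (Theorem~\ref{thm:curse}). So the polynomial bound of that article has no counterpart on one path, whichever method is used.

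The exponent in \eqref{eq:nk} has a simple explanation. The Greeks of order $j+1$ are visible only through increments of those of order $j$, and each increment shows one out of $d$ directions. To learn order $k$ one therefore has to follow order $j$ on the time scale $d^{j-k}$. Passing from order $j+1$ to order $j$ multiplies the squared signal by this time scale. In the end $d^k$ prices must be resolved, each to squared precision $\prod_{j<k}d^{j-k}=d^{-k(k+1)/2}$. We turn this picture into a compression scheme for the quotes, which gives the lower bounds, and into an online algorithm, which gives the upper bounds.

The closest earlier result is due to \citet{TFS}. For linear regression in dimension $d$ on one trajectory of a marginally unstable linear system, they show that the worst-case error is of order $d^2/n$ rather than $d/n$, up to logarithms. This corresponds to our first threshold $d^2$. See also \citet{SMTJR} for linear systems without mixing. The nonlinear single-trajectory results of \citet{ZSM} and \citet{ZT} recover the rates of independent data under stability or mixing conditions, which are not available here. \citet{GMMM} found a staircase with steps at $n=d^k$ for kernel regression on independent inputs. \citet{LZ} study noisy quotes of many different basket options, whereas we follow one contract over time. To our knowledge the thresholds for $k\ge2$, the rates and the resulting complexity bounds are new.

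Several of our tools are borrowed. That a small It\^o process has a small integrand is the content of the lemma of \citet{Norris}. Our algorithm combines the randomized Kaczmarz method \citep{SV} with a separation of time scales familiar from high-gain observers \citep{KP}. The lower bounds use the effective dimension of ridge regression \citep{Zhang}.

All results are worst-case over a class of payoffs. The lower bounds apply to every family of L\'evy models containing the Black-Scholes models considered. The upper bounds are proved without jumps and for a continuously observed underlying.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} bounds the information carried by one path and Section~\ref{sec:upper} analyzes the algorithm. Section~\ref{sec:main} contains the main theorems.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\bI$ for the identity. Positive constants $c,C$ may change between lines.

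Let $\Pc_j$ be the space of homogeneous polynomials of degree $j$ in $z\in\R^d$, with the Fischer norm $\|\sum_\alpha c_\alpha z^\alpha\|^2=\sum_\alpha\alpha!\,c_\alpha^2$. This norm is rotation invariant, and the adjoint of $\partial_i$ is multiplication by $z_i$. With $\partial_\xi=\xi\cdot\nabla$ we have, for $P\in\Pc_j$,
\begin{equation}\label{eq:fischer}
\sum_{i=1}^d\|\partial_iP\|^2=j\|P\|^2,\qquad \|\partial_\xi P\|^2\le j|\xi|^2\|P\|^2 .
\end{equation}
Put $\mathsf H_h[P]=e^{-h\Delta/2}P$ and let $\phi_h$ be the density of $\mathcal N(0,h\bI)$. The Hermite polynomials $\mathsf H_h[z^\alpha]$ form an orthogonal basis of $L^2(\phi_h)$, with squared norms $h^{|\alpha|}\alpha!$.

\section{Quotes along a path: preliminary results}\label{sec:prelim}

Let $W$ be a standard Brownian motion in $\R^d$. The log-prices are $X_t=\gamma t+\Sigma^{1/2}W_t$, where $\gamma\in\R^d$ and $\Sigma$ is positive definite. For a payoff $\varphi$ the function $u(\tau,s)=\E[\varphi(s\exp(X_\tau))]$, with products and exponentials taken componentwise, solves the Black-Scholes PDE
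\[
\partial_\tau u=\frac12\sum_{i,j=1}^d\Sigma_{ij}s_is_j\partial_{s_i}\partial_{s_j}u+\sum_{i=1}^d\Big(\gamma_i+\frac12\Sigma_{ii}\Big)s_i\partial_{s_i}u,\qquad u(0,\cdot)=\varphi .
\]
The present time is $1$ and the contract expires at $1+T$, where $T>0$. The \textit{data} consist of the path $(X_t)_{t\le1}$ and the quotes
\begin{equation}\label{eq:data}
Y_i=u\big(1+T-i/n,\exp(X_{i/n})\big)+\sigma\zeta_i,\qquad i=1,\ldots,n .
\end{equation}
Here $\sigma\ge0$, and the $\zeta_i$ are i.i.d.\ standard normal and independent of $W$. An estimator is any measurable function of the data. The payoff is unknown. We treat $\sigma,\Sigma,\gamma$ as known; note that $\Sigma$ is the quadratic variation of the path, and that $\gamma_i=-\Sigma_{ii}/2$ when asset prices are martingales.

Put $f(x)=\varphi(\exp(\gamma(1+T)+\Sigma^{1/2}x))$ and $v(t,x)=\E[f(x+W_{1+T-t})]$. Then the data are equivalent to $(W_t)_{t\le1}$ and $Y_i=v(i/n,W_{i/n})+\sigma\zeta_i$. We also call $f$ the payoff, and we set
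\[
\Bc_d=\{f\colon\ \E[f(W_{1+T})^2]\le1\}.
\]
The \textit{Greeks of order $j$} are represented by the term $G_j(t)\in\Pc_j$ of degree $j$ in the Taylor series of $z\mapsto v(t,W_t+z)$. Thus $G_0$ is the price, and $G_1,G_2$ are delta and gamma in units of volatility.

For a square-integrable adapted process $P$ with values in $\Pc_j$ we write $\int\nabla P\cdot dW=\sum_i\int\partial_iP\,dW^i$. By \eqref{eq:fischer} the It\^o isometry contains no factor depending on $d$:
\begin{equation}\label{eq:ito}
\E\Big\|\int_s^t\nabla P_r\cdot dW_r\Big\|^2=j\int_s^t\E\|P_r\|^2\,dr .
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $f\in\Bc_d$, $t\in[0,1]$ and $0<h\le 1+T-t$. Then $dG_j=\nabla G_{j+1}\cdot dW$ on $[0,1]$ and
\begin{gather}
v(t+h,W_t+\cdot)=\sum_{j\ge0}\mathsf H_h[G_j(t)]\quad\text{in }L^2(\phi_h),\label{eq:hermite}\\
\E\|G_j(t)\|^2=\sum_{K\ge j}\binom Kjt^{K-j}\|G_K(0)\|^2,\qquad\sum_{K\ge0}(1+T)^K\|G_K(0)\|^2\le1.\label{eq:moments}
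\end{gather}
In particular, $\sum_jT^j\,\E\|G_j(t)\|^2\le1$.
\end{lemma}

\begin{proof}
Differentiating $v(t,x)=\int v(t+h,y)\phi_h(y-x)\,dy$ under the integral shows that the coefficient of $\mathsf H_h[z^\alpha]$ in $v(t+h,x+\cdot)$ is $\partial^\alpha v(t,x)/\alpha!$. This is \eqref{eq:hermite}. Applying it at times $t$ and $0$ gives
\[
\sum_jh^j\,\E\|G_j(t)\|^2=\E[v(t+h,W_{t+h})^2]=\sum_K(t+h)^K\|G_K(0)\|^2 .
\]
The middle term is at most $1$. Comparing powers of $h$ proves \eqref{eq:moments}. Each $\partial^\alpha v$ solves the backward heat equation, so It\^o's formula gives the equation for $G_j$.
\end{proof}

The next lemma measures how much of a polynomial is revealed by one directional derivative. For $\xi\ne0$ and $Q\in\Pc_{j-1}$, let $J_\xi Q\in\Pc_j$ be the polynomial that vanishes on $\xi^\perp$ and satisfies $\partial_\xi J_\xi Q=Q$.

\begin{lemma}\label{lem:kaczmarz}
Let $j\ge1$. Then $\|J_\xi Q\|\le\|Q\|/|\xi|$, and $\Pi_\xi=J_\xi\partial_\xi$ is the orthogonal projection of $\Pc_j$ onto the range of $J_\xi$. It depends only on $\xi/|\xi|$. If $\xi$ is uniform on the unit sphere, then
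\[
\E\|\Pi_\xi P\|^2\ge\frac{j}{2d+3j}\|P\|^2,\qquad P\in\Pc_j .
\]
\end{lemma}

\begin{proof}
After a rotation, $\xi$ points along the first axis and $J_\xi z^\alpha=z_1z^\alpha/((\alpha_1+1)|\xi|)$. This proves all assertions but the last.

Let $|\xi|=1$, $\|P\|=1$ and $\mathsf N=(\xi\cdot z)\partial_\xi$. In the same coordinates $\mathsf Nz^\alpha=\alpha_1z^\alpha$, and therefore
\[
\langle\Pi_\xi P,\mathsf NP\rangle=\|\partial_\xi P\|^2,\qquad\|\mathsf NP\|^2=\|\partial_\xi P\|^2+\|\partial_\xi^2P\|^2 .
\]
The second and fourth moments of the uniform distribution on the sphere give
\[
\E\|\partial_\xi P\|^2=\frac jd,\qquad\E\|\partial_\xi^2P\|^2=\frac{2j(j-1)+\|\Delta P\|^2}{d(d+2)} .
\]
Let $\lambda_j$ be the squared operator norm of $\Delta$ on $\Pc_j$, so that $\lambda_0=\lambda_1=0$. The adjoint of $\Delta$ is multiplication by $|z|^2$, and $\Delta(|z|^2Q)=|z|^2\Delta Q+(2d+4j-8)Q$ for $Q\in\Pc_{j-2}$. Hence $\lambda_j\le\lambda_{j-2}+2d+4j-8$, and $\lambda_j\le j(d+j)$ by induction. It follows that $\E\|\mathsf NP\|^2\le j(2d+3j)/d^2$. We conclude with the Cauchy-Schwarz inequality $(j/d)^2\le\E\|\Pi_\xi P\|^2\,\E\|\mathsf NP\|^2$.
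\end{proof}

\section{Information bounds for one path}\label{sec:lower}

Throughout this section $1\le K\le d/2$, $D=\binom dK$, and the payoff is the multilinear polynomial
\[
f(x)=P_\theta(x)=\sum_{S\subset\{1,\ldots,d\},\,|S|=K}\theta_S\prod_{i\in S}x_i,\qquad\theta\in\R^D .
\]
It is harmonic, so $v(t,\cdot)=P_\theta$. It lies in $\Bc_d$ if $|\theta|^2\le(1+T)^{-K}$. For $j\le K$,
\begin{equation}\label{eq:multilinear}
G_j(t)=\frac{\partial_{W_t}^{K-j}P_\theta}{(K-j)!},\qquad\E\|G_j(t)\|^2=\binom Kjt^{K-j}|\theta|^2 .
\end{equation}
The polynomial $G_j(t)$ is multilinear and so has $\binom dj$ coefficients. Given the path, each of them is a linear form in $\theta$.

\subsection{Compression of the quotes}

For $\eta\in(0,1]$ let $\bX_\eta$ be the random matrix with $\lceil n\eta\rceil$ rows defined by $\bX_\eta\theta=(P_\theta(W_{i/n}))_{1-\eta<i/n\le1}$. We show that it is close to a matrix of low rank.

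\begin{proposition}\label{prop:compress}
Let $1\le k\le K$, $m\ge\binom d{k-1}$ and $\eta\in(0,1]$, with $\eta=1$ if $k=K$. Put $\bL\theta=(G_j(1-\eta)-G_j(0))_{j\le k}$. There are linear maps $\mathbf V,\bU,\bR$, depending only on the path, such that $\bX_\eta=\mathbf V\bL+\bU+\bR$ and
\[
\rank\bU\le2km,\qquad\E\|\bR\|_F^2\le\lceil n\eta\rceil\,D\,(K\eta)^{k+1}\,m^{-k}\prod_{j<k}\binom dj .
\]
\end{proposition}

\begin{remark}
For $\eta=1$ we have $\bL=0$. Shorter windows are needed only for the rates in Theorem~\ref{thm:greeks}.
\end{remark}

\begin{proof}
For each $j<k$ divide $(1-\eta,1]$ into $\lceil m/\binom dj\rceil$ intervals of equal length, and store $G_j$ at their left endpoints. Since $\binom dj\le m$, this stores at most $2km$ numbers in total. In addition, store $\bL\theta$ at time $1-\eta$. Put $\widetilde G_k(t)=G_k(1-\eta)-G_k(0)$ for $t>1-\eta$. For $j=k-1,\ldots,0$ put
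\[
\widetilde G_j(t)=G_j(s)+\int_s^t\nabla\widetilde G_{j+1}\cdot dW,
\]
where $s$ is the left endpoint of the interval of level $j$ that contains $t$.

We claim that $\widetilde G_j(t)=\sum_\lambda\lambda(\theta)Z_{j,\lambda}(t)$. Here $\lambda(\theta)$ runs over the stored numbers, and each $Z_{j,\lambda}$ is an adapted process that does not depend on $\theta$ and vanishes up to the time at which $\lambda$ is stored. This follows by downward induction on $j$: the number $\lambda(\theta)$ is known at its storage time, so it can be taken out of the stochastic integral. Hence the vector $(\widetilde G_0(i/n))_{i/n>1-\eta}$ equals $(\mathbf V\bL+\bU)\theta$ with $\rank\bU\le2km$. Define $\bR$ as the remainder.

Fix $\theta$ and let $e_j=\sup_{1-\eta<t\le1}\E\|G_j(t)-\widetilde G_j(t)\|^2$. By \eqref{eq:ito},
\[
e_j\le(j+1)\,\frac\eta m\binom dj\,e_{j+1},\qquad j<k .
\]
If $k<K$, then \eqref{eq:ito} and \eqref{eq:multilinear} give $e_k\le\eta(k+1)\binom K{k+1}|\theta|^2$. If $k=K$, then $e_k=|\theta|^2$ and $\eta=1$. In both cases $k!\,e_k\le\eta K^{k+1}|\theta|^2$. Multiplying these inequalities bounds $e_0$. Summing over the rows and over the $D$ coordinate vectors $\theta$ gives the estimate for $\bR$.
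\end{proof}

\subsection{Consequences for estimation}

Let $r\in(0,1]$, $b\in(0,1)$ and $\beta=br^2/D$. For a matrix $\bX$ with $D$ columns put
\[
\bS(\bX)=\bX^\top\bX\,(\bX^\top\bX+\sigma^2\beta^{-1}\bI)^\dagger,
\]
where $\dagger$ denotes the pseudo-inverse. Suppose that $\bX$ is a function of the path and that we observe the path and $\bX\theta+\sigma\zeta$. Under the independent prior $\theta\sim\mathcal N(0,\beta\bI)$ the posterior covariance of $\theta$ is $\beta(\bI-\bS(\bX))$. So if the linear map $\bA$ is also a function of the path, the Bayes risk for estimating $\bA\theta$ is
\begin{equation}\label{eq:bayes}
\mathfrak b(\bA)=\beta\,\E\tr\big(\bA(\bI-\bS(\bX))\bA^*\big).
\end{equation}
Let $\omega_b(D)=\E[bU\one_{\{bU>1\}}]$, where $DU$ has a $\chi^2(D)$-distribution. For fixed $b$ this decays exponentially in $D$. Also $\omega_{1/2}(D)\le\operatorname{Var}U=2/D$.

\begin{lemma}\label{lem:bayes}
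\textup{(i)} We have $0\le\bS(\bX)\le\bI$ and $\tr\bS(\bX)\le\rank\bX$. If $\sigma>0$ and $\bX=\bU+\bR$, then $\tr\bS(\bX)\le\rank\bU+\|\bR\|_F^2/(\sigma^2D)$.

\textup{(ii)} Every estimator $\widehat a$ satisfies
\[
\sup_{|\theta|\le r}\E|\widehat a-\bA\theta|^2\ge\mathfrak b(\bA)-4r^2\omega_b(D)\,\E\|\bA\|_{\rm op}^2 .
\]
\end{lemma}

\begin{proof}
(i) The first assertions are clear. For the last, compute the trace in an orthonormal basis adapted to $\ker\bU$. On $\ker\bU$ use $\bS(\bX)\le\beta\sigma^{-2}\bX^\top\bX$ and $\beta\le1/D$. On its complement use $\bS(\bX)\le\bI$.

(ii) Project $\widehat a$ onto the compact convex set $\{\bA\theta\colon|\theta|\le r\}$. This does not increase the loss when $|\theta|\le r$, and it makes the loss at most $4\|\bA\|_{\rm op}^2|\theta|^2$ when $|\theta|>r$. Now average over the prior.
\end{proof}

\begin{corollary}\label{cor:info}
\textup{(i)} Let $1\le k\le K$ and $\delta>0$. There are $c,d_0>0$, depending only on $k,K,\delta$, such that $\E\tr\bS(\bX_1)\le\delta d^k$ whenever $d\ge d_0$ and $n\le cn_k$.

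\textup{(ii)} Let $7\le k\le d/10$, $K=2k$ and $n\le\sigma^2(d/2k)^{k^2/4}$. Then every estimator satisfies
\[
\sup_{|\theta|\le r}\E|\widehat\theta-\theta|^2\ge r^2/8 .
\]
This remains true if the rows of $\bX_1$ are multiplied by numbers in $[0,1]$ that depend only on the path.
\end{corollary}

\begin{proof}
If $\sigma>0$, Proposition~\ref{prop:compress} and Lemma~\ref{lem:bayes}(i) give
\begin{equation}\label{eq:df}
\E\tr\bS(\bX_1)\le2km+\frac n{\sigma^2}K^{k+1}m^{-k}\prod_{j<k}\binom dj .
\end{equation}
Multiplying rows by numbers in $[0,1]$ increases neither $\rank\bU$ nor $\|\bR\|_F$, so it preserves this bound.

(i) If $n\le2cd^k$, use $\tr\bS(\bX_1)\le n$. Otherwise $n\le2c\sigma^2d^{k(k+3)/2}$. Take $m=\delta d^k/(4k)$, which is admissible for large $d$. The right side of \eqref{eq:df} is then at most $(\delta/2+2cK^{k+1}(4k/\delta)^k)d^k$. Choose $c$ small.

(ii) Take $m=\binom dk$ and $b=1/2$. Since $D/m\ge4^k$, the first term in \eqref{eq:df} is at most $D/4$. We have $\binom dj/m\le(2k/d)^{k-j}$ for $j<k$, and $2k\le5^{k/4}\le(d/2k)^{k/4}$. So the second term is at most $n\sigma^{-2}(2k/d)^{k(k+1)/4}\le1\le D/4$. Thus $\mathfrak b(\bI)\ge r^2/4$, and Lemma~\ref{lem:bayes}(ii) gives the lower bound $r^2/4-8r^2/D\ge r^2/8$.
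\end{proof}

\section{Learning along the path}\label{sec:upper}

\subsection{A cascade of corrections}

We construct adapted processes $\widehat G_0,\ldots,\widehat G_k$ that follow the Greeks. The quotes correct $\widehat G_0$, and the corrections made to $\widehat G_{j-1}$ are in turn used to correct $\widehat G_j$.

Fix $\Lambda\ge1$, an integer $0\le k\le\Lambda d$ and $0<\eta\le(8(k+1))^{-2}$. Put $\kappa=10^{-5}\Lambda^{-2}$, $q_{k+1}=\eta$ and, for $1\le j\le k$,
\[
q_j=\frac{\kappa^2j}d\,q_{j+1},\qquad\delta_j=\frac{\kappa q_{j+1}}d,\qquad p_j=\frac j{120\Lambda d}.
\]
Put also $\delta_0=1/n$, $p_0=1/(\kappa nq_1)$, $a_{k+1}=1$ and $a_j=q_{j+1}a_{j+1}$ for $0\le j\le k$. Note that $q_1\le\dots\le q_{k+1}$. We assume
\begin{equation}\label{eq:enough}
\kappa nq_1\ge1\qquad\text{and}\qquad\kappa^2nq_1a_0\ge\sigma^2 .
\end{equation}
In particular $p_0\le1$ and $n\ge k+1$.

The levels are switched on one after another. Let $\tau_l=l\lfloor n/(k+1)\rfloor/n$ for $0\le l\le k$, and $\tau_{k+1}=1$. \textit{Stage $l$} is the interval $(\tau_l,\tau_{l+1}]$, whose length is at least $1/(2(k+1))$. During stage $l$ each level $j\le l$ is corrected at the times $\tau_l+\delta_j,\tau_l+2\delta_j,\ldots$ that lie in the stage. The other levels are not corrected.

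Start from $\widehat G_j(0)=0$ and set $\widehat G_{k+1}\equiv0$. The processes are right-continuous, and between corrections
\[
d\widehat G_j=\nabla\widehat G_{j+1}\cdot dW .
\]
Level $0$ is corrected at $t=i/n$ by $\widehat G_0(t)=(1-p_0)\widehat G_0(t-)+p_0Y_i$. At a correction time $t$ of a level $j\ge1$, put $s=t-\delta_j$ and $\xi=W_t-W_s$. Let $I$ be the sum of the jumps of $\widehat G_{j-1}$ in $(s,t]$, and set
\[
\widehat G_j(t)=\widehat G_j(t-)+\chi J_\xi I,\qquad\chi=\one_{\{|\xi|^2\ge d\delta_j/2\}} .
\]
Simultaneous corrections are made in increasing order of the level.

\begin{theorem}\label{thm:cascade}
Assume \eqref{eq:enough} and let $L=\max(1,T^{-k-1})$. For every $f\in\Bc_d$,
\[
\E\|\widehat G_j(1)-G_j(1)\|^2\le8La_j\le8L\eta,\qquad j=0,\ldots,k .
\]
\end{theorem}

\begin{remark}\label{rmk:fixedk}
For fixed $k$ and $\Lambda=k+1$, the numbers $q_1$ and $a_0$ are constant multiples of $\eta d^{-k}$ and $\eta^{k+1}d^{-k(k+1)/2}$. So \eqref{eq:enough} holds if
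\[
\eta\ge C_k\Big(\frac{d^k}n+\Big(\frac{\sigma^2d^{k(k+3)/2}}n\Big)^{1/(k+2)}\Big).
\]
\end{remark}

\begin{remark}
Suppose that under the real-world measure $W$ has an unknown adapted drift whose norm is bounded independently of $d$. The Girsanov density then has a bounded second moment. By the Cauchy-Schwarz inequality the same algorithm has mean error at most $C\sqrt{L\eta}$ under that measure.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Write $\Ec_j=\widehat G_j-G_j$ and $e_j(t)=\E\|\Ec_j(t)\|^2$. We use the filtration generated by the path and the quotes. There are finitely many corrections and the operators $\chi J_\xi$ are bounded, so each $e_j$ is bounded on $[0,1]$.

\textit{Step 1: one correction.} Let $t$ be a correction time of level $j$ and $s=t-\delta_j$. Put
\[
Z_r=\int_s^r\nabla\Ec_{j+1}\cdot dW,\qquad\mu=\E\|Z_t\|^2=(j+1)\int_s^te_{j+1}(r)\,dr .
\]
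Then $\Ec_j(r)=\Ec_j(s)+Z_r$ for $s\le r<t$. For $j=0$ we obtain at once
\begin{equation}\label{eq:step0}
e_0(t)\le(1-p_0)e_0(s)+\mu+p_0^2\sigma^2 .
\end{equation}

Let $j\ge1$. We have $I=\widehat G_{j-1}(t)-\widehat G_{j-1}(s)-\int_s^t\nabla\widehat G_j\cdot dW$, and the same expression vanishes for the true Greeks. Therefore
\[
I=-\partial_\xi\Ec_j(s)+R,\qquad R=\Ec_{j-1}(t)-\Ec_{j-1}(s)-\int_s^t\nabla Z\cdot dW,
\]
and so
\[
\Ec_j(t)=(\bI-\chi\Pi_\xi)\Ec_j(s)+\chi J_\xi R+Z_t .
\]
The first two summands are orthogonal by Lemma~\ref{lem:kaczmarz}, and $\E\langle\Ec_j(s),Z_t\rangle=0$. For the remaining cross terms we use
\[
2|\langle\Pi_\xi\Ec_j(s),Z_t\rangle|\le\tfrac12\|\Pi_\xi\Ec_j(s)\|^2+2\|Z_t\|^2,\qquad 2|\langle J_\xi R,Z_t\rangle|\le\|J_\xi R\|^2+\|Z_t\|^2 .
\]
This gives
\[
e_j(t)\le e_j(s)-\tfrac12\E[\chi\|\Pi_\xi\Ec_j(s)\|^2]+2\,\E[\chi\|J_\xi R\|^2]+4\mu .
\]
The variables $\chi$, $\xi/|\xi|$ and $\Ec_j(s)$ are independent, and $\E\chi\ge1/12$ by the Paley-Zygmund inequality. Since $2d+3j\le5\Lambda d$, Lemma~\ref{lem:kaczmarz} shows that the subtracted term is at least $p_je_j(s)$. Moreover $\chi\|J_\xi R\|^2\le2\|R\|^2/(d\delta_j)$, and $\E\|R\|^2\le3(e_{j-1}(s)+e_{j-1}(t)+j\delta_j\mu)$ by \eqref{eq:ito}. Altogether,
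\begin{equation}\label{eq:stepj}
e_j(t)\le(1-p_j)e_j(s)+\frac{12}{d\delta_j}\big(e_{j-1}(s)+e_{j-1}(t)\big)+16\Lambda\mu .
\end{equation}

\textit{Step 2: one stage.} We prove by induction on $l=0,\ldots,k$ that
\begin{equation}\label{eq:stage}
e_j(\tau_{l+1})\le8La_j/a_{l+1},\qquad j\le l .
\end{equation}
The case $l=k$ is the theorem. Put
\[
\psi(t)=\frac L{a_{l+1}}+\frac{8L}{a_l}\exp\Big(-\frac{t-\tau_l}{q_{l+1}}\Big)\ge1 .
\]
A level is zero until it is switched on. Hence Lemma~\ref{lem:chaos} gives $e_l(\tau_l)\le L$, and $e_{l+1}\le L\le a_{l+1}\psi$ on $[\tau_l,\tau_{l+1}]$. Together with the induction hypothesis this shows $e_j(\tau_l)\le a_j\psi(\tau_l)$ for all $j\le l$. Also $\delta_j/q_{l+1}\le p_j/2$ for $j\le l$, so
\begin{equation}\label{eq:psi}
\psi(s)\ge\psi(r)\ge(1-p_j/2)\psi(s),\qquad s\le r\le s+\delta_j .
\end{equation}

Let $\Theta\ge1$ be the smallest number such that $e_j\le\Theta a_j\psi$ on $[\tau_l,\tau_{l+1}]$ for all $j\le l+1$. The parameters were chosen so that
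\[
\delta_0a_1=\kappa p_0a_0,\qquad p_0\sigma^2\le\kappa a_0,\qquad\frac{a_{j-1}}{d\delta_j}=\delta_ja_{j+1}=\frac{\kappa j}d\,a_j\quad(j\ge1).
\]
Thus the last two terms in \eqref{eq:step0} sum to at most $2\kappa p_0\Theta a_0\psi(s)$, and those in \eqref{eq:stepj} to at most $56\Lambda\kappa(j/d)\Theta a_j\psi(s)$. By the choice of $\kappa$, in both cases
\[
e_j(t)\le(1-p_j)e_j(s)+\frac{p_j}{12}\Theta a_j\psi(s).
\]
Using \eqref{eq:psi} and induction over the correction times of level $j$, we get $e_j\le\max(1,\Theta/6)\,a_j\psi$ at each of them.

Now let $r\in[\tau_l,\tau_{l+1}]$ be arbitrary. Let $s\le r$ be the last correction time of level $j$ in this stage, or $s=\tau_l$ if there is none. Then $r-s<\delta_j$ and
\[
e_j(r)=e_j(s)+(j+1)\int_s^re_{j+1}\le\Big(1+\frac\Theta6+\frac\Theta{12}\Big)a_j\psi(s)\le\Big(2+\frac\Theta2\Big)a_j\psi(r).
\]
Hence $\Theta\le2+\Theta/2$, that is, $\Theta\le4$. Finally, $e^{-x}\le2/x^2$ and the lower bound on the length of the stage give
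\[
\psi(\tau_{l+1})\le\frac L{a_{l+1}}\big(1+64(k+1)^2q_{l+1}\big)\le\frac{2L}{a_{l+1}} .
\]
This proves \eqref{eq:stage}.
\end{proof}

\subsection{Realization by random neural networks}

The cascade yields a polynomial predictor. It can be replaced by a random network with the hidden weights of \citet{Gonon}. Let $\varrho(y)=\max(y,0)$. Let $A_1,\ldots,A_N$ have the multivariate $t$-distribution $t_\nu(0,\bI)$. Let $B_1,\ldots,B_N$ have a positive density $\pi_{\rm b}$ whose reciprocal is bounded by a polynomial. All these variables are independent of each other and of the data.

\begin{proposition}\label{prop:rf}
There is $C=C(k,\nu,\pi_{\rm b})$ such that every polynomial $Q$ of degree at most $k$ satisfies
\[
\E\min_{w\in\R^N}\int\Big|Q(z)-\sum_{i=1}^Nw_i\varrho(A_i\cdot z+B_i)\Big|^2\phi_1(z)\,dz\le\frac{Cd^C}N\|Q\|_{L^2(\phi_1)}^2 .
\]
\end{proposition}

\begin{proof}
We use importance sampling, as in \citet[Section~2]{Gonon}. Put $g_0(b)=\frac32b\one_{[-1,1]}(b)$, $g_1=\frac12\one_{[-1,1]}$ and $g_j(b)=j(j-1)|b|^{j-2}\one_{\{b<0\}}$ for $j\ge2$. Direct integration gives
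\[
y^j=\int_\R g_j(b)\big[\varrho(y+b)+(-1)^j\varrho(-y+b)\big]\,db .
\]
Write $A_1=VZ$, with $Z$ standard normal in $\R^d$ and $V>0$ independent of $Z$. The law of $V$ depends only on $\nu$. For $|\alpha|=j$, Gaussian integration by parts gives $j!\,z^\alpha=\E[\mathsf H_1[z^\alpha](Z)\,(Z\cdot z)^j]$. By the symmetry $Z\mapsto-Z$ we obtain $z^\alpha=\E[\Omega_\alpha\varrho(A_1\cdot z+B_1)]$, where
\[
\Omega_\alpha=\frac{2\,\one_{\{1\le V\le2\}}}{j!\,\P(1\le V\le2)}\,V^{-j}\,\mathsf H_1[z^\alpha](Z)\,\frac{g_j(B_1)}{\pi_{\rm b}(B_1)} .
\]
The product $\Omega_\alpha\varrho(A_1\cdot z+B_1)$ vanishes unless $-2|Z\cdot z|\le B_1\le1$. So it is bounded by $C|\mathsf H_1[z^\alpha](Z)|(1+|Z\cdot z|)^C$, and its expected squared norm in $L^2(\phi_1)$ is at most $Cd^C$.

Expanding $Q$ first in Hermite polynomials shows that $Q=\sum_\alpha c_\alpha z^\alpha$ with $\sum_\alpha|c_\alpha|\le Cd^C\|Q\|_{L^2(\phi_1)}$. Take for $Nw_i$ the value of $\sum_\alpha c_\alpha\Omega_\alpha$ at the $i$-th node. The network is then an average of $N$ independent unbiased estimates of $Q$, and the claim follows.
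\end{proof}

\section{Learning Black-Scholes PDEs from one path}\label{sec:main}

\subsection{Formulation of the minimax problems}

Fix a prediction horizon $h\in(0,T)$. The minimax errors for the current Greeks and for the price at time $1+h$ are
\begin{align*}
\mathcal G_k(d,n)&=\inf_{\widehat G}\sup_{f\in\Bc_d}\E\|\widehat G-G_k(1)\|^2,\\
\mathcal R(d,n)&=\inf_{\widehat v}\sup_{f\in\Bc_d}\E|\widehat v(W_{1+h})-v(1+h,W_{1+h})|^2 .
\end{align*}
The function $\widehat v$ is chosen from the data up to time $1$. Expand $\widehat v(W_1+\cdot)=\sum_j\mathsf H_h[\widehat G_j]$ with $\widehat G_j\in\Pc_j$, setting $\widehat G_j=0$ if the function is not in $L^2(\phi_h)$. By \eqref{eq:hermite}, whenever the prediction error is finite,
\begin{equation}\label{eq:parseval}
\E|\widehat v(W_{1+h})-v(1+h,W_{1+h})|^2=\sum_{j\ge0}h^j\,\E\|\widehat G_j-G_j(1)\|^2 .
\end{equation}
Define
\[
\rho_k=\max_{K>k}\ (1+T)^{-K}\sum_{j=k+1}^K\binom Kjh^j .
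\]
These numbers decrease strictly and satisfy $\rho_k\le(h/T)^{k+1}$. Use the cascade for $j\le k$ and $\widehat G_j=0$ for $j>k$. Under \eqref{eq:enough}, Theorem~\ref{thm:cascade} and \eqref{eq:moments} then give
\begin{equation}\label{eq:upper}
\mathcal R(d,n)\le\rho_k+8L\eta\sum_{j\le k}h^j .
\end{equation}

\subsection{Learning error bounds}

\begin{theorem}\label{thm:greeks}
Let $k\ge1$. There are $c,C,d_0>0$, depending only on $k$ and $T$, such that for all $d\ge d_0$, $\sigma\ge0$ and $1\le n\le cn_{k+1}$,
\[
c\eta_*\le\mathcal G_k(d,n)\le C\eta_*,\qquad\eta_*=\min\Big\{1,\ \frac{d^k}n+\Big(\frac{\sigma^2d^{k(k+3)/2}}n\Big)^{1/(k+2)}\Big\}.
\]
The upper bound holds for every $n$. In particular, as $d\to\infty$, $\mathcal G_k(d,n)\to0$ if and only if $n/n_k\to\infty$.
\end{theorem}

\begin{remark}
For $\sigma=1$ the squared error is of order $(d^2/n)^{1/3}$ for delta when $d^2\le n\le cd^5$, and $(d^5/n)^{1/4}$ for gamma when $d^5\le n\le cd^9$. For exact quotes the threshold is $d^k$, the number of unknowns. At the threshold, the effect of the path is to multiply the noise variance by $d^{k(k+1)/2}$.
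\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:greeks}]
If $C_k\eta_*\le(8(k+1))^{-2}$, with $C_k\ge1$ as in Remark~\ref{rmk:fixedk}, apply Theorem~\ref{thm:cascade} with $\eta=C_k\eta_*$. Otherwise the estimator $0$, whose error is at most $T^{-k}$, proves the upper bound.

For the lower bound we use Section~\ref{sec:lower} with $K=k+1$, $r^2=(1+T)^{-K}$, $b=1/2$ and $\eta=c_1\eta_*$. The constant $c_1\in(0,1)$ is chosen below. We reveal $\bL\theta$ to the statistician, which can only lower the Bayes risk. By \eqref{eq:multilinear},
\[
G_k(1)=G_k(1-\eta)+\bA\theta,\qquad\bA\theta=\partial_\xi P_\theta,\quad\xi=W_1-W_{1-\eta},
\]
and the first summand is now known.

Let $\beta\Gamma$ be the conditional covariance of $\theta$ given the path, $\bL\theta$ and the quotes up to time $1-\eta$. Then $0\le\Gamma\le\bI$ and $\bL\Gamma^{1/2}=0$. Moreover $\Gamma$ depends only on $(W_t)_{t\le1-\eta}$. Omitting quotes increases the covariance, and conditioning on one linear form lowers its trace by at most $\beta$. So Corollary~\ref{cor:info}(i), applied at order $k+1$, gives for small $c$ and large $d$
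\[
\E\tr(\bI-\Gamma)\le\E\tr\bS(\bX_1)+(d+1)^k\le D/4 .
\]
Conditioning also on the remaining quotes changes the covariance to $\beta\Gamma^{1/2}(\bI-\bS')\Gamma^{1/2}$, where $\bS'=\bS(\bX_\eta\Gamma^{1/2})$. We claim that for small $c_1$ and large $d$
\begin{equation}\label{eq:late}
\E\tr\bS'\le D/(8d).
\end{equation}
Note that $D/d$ is of order $d^k$. If $\eta_*\le2d^k/n$, then $\tr\bS'\le\lceil n\eta\rceil\le2c_1d^k+1$, which suffices. Otherwise $n\eta_*^{k+2}\le2^{k+2}\sigma^2d^{k(k+3)/2}$, and $n\eta\ge1$ for large $d$. We have $\bX_\eta\Gamma^{1/2}=\bU\Gamma^{1/2}+\bR\Gamma^{1/2}$. So Proposition~\ref{prop:compress} with $m=c_2d^k$ and Lemma~\ref{lem:bayes}(i) give
\[
\E\tr\bS'\le\big(2kc_2+2K^{k+1}c_2^{-k}(2c_1)^{k+2}\big)d^k .
\]
Choosing first $c_2$ and then $c_1$ proves \eqref{eq:late}.

By \eqref{eq:fischer}, $\E[\bA^*\bA]=K\eta\bI$ and $\|\bA\|_{\rm op}^2\le K|\xi|^2$. Since $\xi$ is independent of $\Gamma$, the Bayes risk is at least
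\[
\beta K\big(\eta\,\E\tr\Gamma-\E[|\xi|^2\tr\bS']\big).
\]
Split the last expectation according to whether $|\xi|^2\le2\eta d$. By \eqref{eq:late} and $\tr\bS'\le D$ it is at most $\eta D(1/4+o(1))$. Hence the Bayes risk is at least $r^2\eta/8$ for large $d$.

Apply Lemma~\ref{lem:bayes}(ii) to the map $\theta\mapsto G_k(1)$. The correction term is $O(de^{-cD})$. It is negligible because $n\le n_{k+1}$ implies $\eta_*\ge1/(2d)$. The last assertion of the theorem follows from the two bounds and $n_{k+1}\ge dn_k$.
\end{proof}

\begin{theorem}\label{thm:stairs}
Let $k\ge0$. Let $d\to\infty$, with $n$ and $\sigma$ depending on $d$ in such a way that $n/n_k\to\infty$ and $n/n_{k+1}\to0$. Then
\[
\mathcal R(d,n)\longrightarrow\rho_k .
\]
The limit is attained by a random neural network in the variable $(W_{1+h}-W_1)/\sqrt h$ whose number of nodes is polynomial in $d$.
\end{theorem}

\begin{proof}
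By Remark~\ref{rmk:fixedk} we may let $\eta\to0$ in \eqref{eq:upper}, so $\limsup\mathcal R(d,n)\le\rho_k$. In the stated variable the predictor is a polynomial of degree at most $k$, and its expected squared norm in $L^2(\phi_1)$ is bounded. By Proposition~\ref{prop:rf}, projecting it onto the span of $\lceil d^{C+1}\rceil$ random features changes the error by $o(1)$.

For the lower bound fix $K>k$ and $b\in(0,1)$, and put $r^2=(1+T)^{-K}$. By \eqref{eq:parseval} it suffices to bound the error for estimating $\bA\theta=(h^{j/2}G_j(1))_{k<j\le K}$. From \eqref{eq:multilinear} and \eqref{eq:fischer},
\[
\E\|\bA\|_F^2=D\sum_{j=k+1}^K\binom Kjh^j,\qquad\|\bA\|_{\rm op}^2\le C(1+|W_1|^2)^{K-k-1}.
\]
Corollary~\ref{cor:info}(i) gives $\E\tr\bS(\bX_1)=o(d^{k+1})$. Splitting according to whether $|W_1|^2\le2d$, we obtain $\E[\|\bA\|_{\rm op}^2\tr\bS(\bX_1)]=o(D)$. So \eqref{eq:bayes} and Lemma~\ref{lem:bayes}(ii) yield
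\[
\liminf_{d\to\infty}\mathcal R(d,n)\ge b\,(1+T)^{-K}\sum_{j=k+1}^K\binom Kjh^j .
\]
Let $b\to1$ and maximize over $K$.
\end{proof}

The bounds of Sections~\ref{sec:lower} and~\ref{sec:upper} also allow the order $k$ to grow with $d$. Let $n(\varepsilon,d)$ be the smallest $n$ with $\mathcal R(d,n)\le\varepsilon^2$.

\begin{theorem}\label{thm:complexity}
Fix $\sigma,a>0$. There are $c,C,\ell_0>0$, depending only on $\sigma,a,h,T$, such that whenever $\ell=\log(1/\varepsilon)$ lies in $[\ell_0,ad]$,
\[
c\,\ell^2\log(e+d/\ell)\le\log n(\varepsilon,d)\le C\,\ell^2\log(e+d/\ell).
\]
\end{theorem}

\begin{remark}\label{rmk:iid}
One factor $\ell$ is caused by dependence alone. Suppose that every quote in \eqref{eq:data} and the test point come from separate independent paths, so that all marginal distributions are unchanged. For $t=i/n\ge1/2$, the variable $Y_i\,\mathsf H_t[z^\alpha](W_t)/(t^{|\alpha|}\sqrt{\alpha!})$ is an unbiased estimate of an orthonormal coordinate of $G_{|\alpha|}(0)$. By H\"older's inequality and Gaussian hypercontractivity its variance is at most $C^{1+|\alpha|}$. Averaging over $i$ for all $|\alpha|\le k$ gives a prediction error of at most
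\[
\frac{C^{k+1}}n\binom{d+k}k+\Big(\frac{1+h}{1+T}\Big)^{k+1}.
\]
So $\exp(C\ell\log(e+d/\ell))$ independent quotes suffice.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Take $k=\lceil C_1\ell\rceil$ and $\eta=e^{-C_2\ell}$. Choose the constants so that $\eta\le(8(k+1))^{-2}$ and both terms in \eqref{eq:upper} are at most $\varepsilon^2/2$. We have $k\le\Lambda d$ for a constant $\Lambda$. Moreover
\[
q_1=\eta\kappa^{2k}k!\,d^{-k}\ge\eta\Big(\frac{\kappa^2k}{ed}\Big)^k,\qquad a_0\ge q_1^{k+1}.
\]
Hence $n=\lceil(1+\sigma^2)\kappa^{-2}q_1^{-k-2}\rceil$ satisfies \eqref{eq:enough}. This proves the upper bound.

For the lower bound take $k=\lfloor c_1\ell\rfloor$, where $c_1\le\min(1/2,1/(10a))$ is so small that $(h/(1+T))^{2k}\ge\varepsilon$. For large $\ell_0$ we have $7\le k\le d/10$ and $\varepsilon<1/8$. Put $K=2k$ and $r^2=(1+T)^{-K}$. Since $G_K(1)=P_\theta$, \eqref{eq:parseval} and Corollary~\ref{cor:info}(ii) give
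\[
\mathcal R(d,n)\ge h^Kr^2/8>\varepsilon^2\qquad\text{for all }n\le\sigma^2(d/2k)^{k^2/4}.
\]
As $d/2k\ge\max(5,d/\ell)$, the claim follows after increasing $\ell_0$.
\end{proof}

\subsection{The curse of dimensionality for integrable payoffs}

We return to the payoffs and the error criterion of \citet[Section~5]{Gonon}. Fix $\varsigma,\sigma,M>0$ and $\gamma_0\in\R$. Let $\Sigma=\varsigma^2\bI$ and $\gamma=(\gamma_0,\ldots,\gamma_0)$. Let $\mathcal I_d$ be the class of bounded continuous payoffs $\varphi$ with $\|\varphi\circ\exp\|_{L^1(\R^d)}\le1$. Let $\bar X$ be uniform on $[-M,M]^d$ and independent of the data. Denote by $n^{\rm int}(\varepsilon,d)$ the smallest $n$ for which some estimator satisfies
\[
\sup_{\varphi\in\mathcal I_d}\E|\widehat u(\bar X)-u(T,\exp(\bar X))|^2\le\varepsilon^2 .
\]
For $\varsigma^2T>1/(\sqrt2\pi)$ and independent uniform inputs, \citet{Gonon} reaches this accuracy with a number of observations that is polynomial in $d$ and $1/\varepsilon$.

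\begin{theorem}\label{thm:curse}
There is $a_0>0$ with the following property. For each $a\ge a_0$ there are $c,C,d_0>0$ such that
\[
\varepsilon^{-cd}\le n^{\rm int}(\varepsilon,d)\le\varepsilon^{-Cd}\qquad\text{for }d\ge d_0\text{ and }\varepsilon=e^{-ad}.
\]
In particular, for no volatility $\varsigma$ is $n^{\rm int}(\varepsilon,d)$ bounded by a polynomial in $d$ and $1/\varepsilon$. If $\gamma_0=0$, the lower bound also holds for the constant-maturity quotes $Y_i=u(T,\exp(X_{i/n}))+\sigma\zeta_i$.
\end{theorem}

\begin{remark}
Under the volatility condition above, only exponentially small accuracies require any data. Indeed, $|u(T,\cdot)|\le(2\pi\varsigma^2T)^{-d/2}<2^{-d/4}$ on $\mathcal I_d$. The constant-maturity quotes differ from the noisy observations in \citet{Gonon} only in the joint law of the inputs.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
\textit{Lower bound.} Let $k=\lfloor d/10\rfloor$, $K=2k$ and $\lambda=\min(1,(2\pi\varsigma^2)^{-1/2})$. For $|\theta|\le1$ consider $f(x)=\lambda^dP_\theta(x)e^{-|x|^2/2}$. The corresponding $\varphi$ lies in $\mathcal I_d$, because
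\[
\|\varphi\circ\exp\|_{L^1(\R^d)}=(2\pi\varsigma^2)^{d/2}\lambda^d\,\E|P_\theta(W_1)|\le|\theta| .
\]
Gaussian convolution in each coordinate gives, with $\tau=1+T-t$,
\[
v(t,x)=\lambda^d(1+\tau)^{-d/2-K}\exp\Big(-\frac{|x|^2}{2(1+\tau)}\Big)P_\theta(x).
\]
The factor in front of $P_\theta$ lies in $[0,1]$. So Corollary~\ref{cor:info}(ii) shows that $\sup_{|\theta|\le1}\E|\widehat\theta-\theta|^2\ge1/8$ whenever $d\ge70$ and $n\le\sigma^25^{k^2/4}$. For $\gamma_0=0$ the constant-maturity quotes are $v(1,W_{i/n})+\sigma\zeta_i$, and the same argument applies.

The target function has the form
\[
u(T,\exp(y))=v\big(1,(y-\gamma)/\varsigma\big)=\sum_{|S|=K}\theta_S\prod_{i\in S}w_1(y_i)\prod_{i\notin S}w_0(y_i),
\]
where $w_0,w_1$ do not depend on $d$ and are linearly independent on $[-M,M]$. Let $\lambda_0>0$ be the smallest eigenvalue of their Gram matrix under the uniform distribution. The Gram matrix of the products is a principal submatrix of its $d$-th tensor power, so it is at least $\lambda_0^d\bI$. Projecting $\widehat u$ onto the span of the products defines an estimator $\widehat\theta$. Hence the worst-case error of $\widehat u$ is at least $\lambda_0^d/8$. This exceeds $e^{-2ad}$ if $a_0$ is large. Thus $n^{\rm int}(\varepsilon,d)>\sigma^25^{k^2/4}\ge\varepsilon^{-cd}$ for large $d$.

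\textit{Upper bound.} For $\varphi\in\mathcal I_d$ and $t\le1+T/2$ we have $|v(t,\cdot)|\le\bar L:=\max(1,(\pi\varsigma^2T)^{-d/2})$. So $v(1+T/2,\cdot)/\bar L$ is a payoff in $\Bc_d$ for the expiry $1+T/2$. Its quotes $Y_i/\bar L$ have noise level at most $\sigma$. Put $h=T/4$ and fix a large $a'>0$. The predictor from the proof of Theorem~\ref{thm:complexity} uses at most $e^{Cd^2}$ quotes, with $C$ depending on $a'$. Multiplied by $\bar L$, it is a function $\widehat v$ such that
\[
\mathfrak e=\int|\widehat v(y)-v(1+h,y)|^2\phi_h(y-W_1)\,dy\qquad\text{satisfies}\qquad\E\,\mathfrak e\le\bar L^2e^{-2a'd}.
\]
Estimate $v(1,x)$ by $\int\widehat v(y)\phi_h(y-x)\,dy$, truncated to $[-\bar L,\bar L]$. By the Cauchy-Schwarz inequality the squared error is at most $\min(4\bar L^2,e^{|x-W_1|^2/h}\mathfrak e)$.

The points $x=(y-\gamma)/\varsigma$ with $y\in[-M,M]^d$ satisfy $|x|^2\le C_0d$. Also $\P(|W_1|^2>bd)\le2^{d/2}e^{-bd/4}$ for every $b>0$. So even the expected supremum of the squared error over the cube is at most
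\[
\bar L^2\big(4\cdot2^{d/2}e^{-bd/4}+e^{2(C_0+b)d/h-2a'd}\big).
\]
Choosing first $b$ and then $a'$ makes this at most $e^{-2ad}$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem[Berner et~al.(2020)]{BGJ} J.~Berner, P.~Grohs, and A.~Jentzen. Analysis of the generalization error: Empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{SIAM J. Math. Data Sci.}, 2, 2020.
\bibitem[Ghorbani et~al.(2021)]{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Gonon(2023)]{Gonon} L.~Gonon. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.}, 24, 2023. Section numbers refer to arXiv:2106.08900.
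\bibitem[Hutchinson et~al.(1994)]{HLP} J.~M. Hutchinson, A.~W. Lo, and T.~Poggio. A nonparametric approach to pricing and hedging derivative securities via learning networks. \emph{J. Finance}, 49, 1994.
\bibitem[Khalil and Praly(2014)]{KP} H.~K. Khalil and L.~Praly. High-gain observers in nonlinear feedback control. \emph{Int. J. Robust Nonlinear Control}, 24, 2014.
\bibitem[Lim and Zhang(2026)]{LZ} T.~Lim and Y.~Zhang. Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688, 2026.
\bibitem[Neufeld and Schmocker(2023)]{NS} A.~Neufeld and P.~Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410, 2023.
\bibitem[Neufeld et~al.(2024)]{NSW} A.~Neufeld, P.~Schmocker, and S.~Wu. Full error analysis of the random deep splitting method for nonlinear parabolic PDEs and PIDEs. arXiv:2405.05192, 2024.
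\bibitem[Norris(1986)]{Norris} J.~Norris. Simplified Malliavin calculus. In \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204. Springer, 1986.
\bibitem[Simchowitz et~al.(2018)]{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In \emph{Conference on Learning Theory}, 2018.
\bibitem[Strohmer and Vershynin(2009)]{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem[Tu et~al.(2022)]{TFS} S.~Tu, R.~Frostig, and M.~Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\bibitem[Zhang(2005)]{Zhang} T.~Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Comput.}, 17, 2005.
\bibitem[Ziemann et~al.(2022)]{ZSM} I.~Ziemann, H.~Sandberg, and N.~Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.
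\bibitem[Ziemann and Tu(2022)]{ZT} I.~Ziemann and S.~Tu. Learning with little mixing. In \emph{Advances in Neural Information Processing Systems}, 2022.
\end{thebibliography}
}
\end{document}
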